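# An obstruction to the exact penalization of terminal constraints for parabolic control problems

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We ask whether the terminal constraint of a parabolic control problem can be replaced by a nonsmooth penalty. Consider the null control of minimal $L^2$-norm for the heat equation in a smooth bounded domain, with interior or boundary controls. Assume that the largest distance $r$ from a point of the domain to the control set is positive. We prove that for $0\le c<r$ the penalty $\gamma\|\exp(c\sqrt{-\Delta})\,y(T)\|$ is not exact for any nonzero initial state, any horizon and any $\gamma$. In particular, the terminal constraint has no Lagrange multiplier in any Sobolev space. The bound $r$ is sharp for examples in every dimension.

For interior controls and multipliers in $L^2$, we extend the obstruction in two directions. The first covers analytic reaction–diffusion systems and the Navier–Stokes equations in dimension at most three, where a multiplier forces a rigid condition on the initial state outside the control set. The second covers time-optimal null control of the heat equation with a bound on the $L^2$-norm of the control values. There the classical maximum principle fails for every nonzero initial state and almost every bound. The proofs rest on a local backward uniqueness theorem for solutions that are holomorphic in time.

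KEY WORDS: exact penalization; terminal constraint; null controllability; Lagrange multiplier; maximum principle; heat equation; Navier–Stokes equations; time-optimal control; backward uniqueness

## 1. INTRODUCTION

A terminal constraint $y(T)=y_1$ admits an *exact penalization* if the constrained optimal control also minimizes, without the constraint, the cost plus a finite multiple of a norm of $y(T)-y_1$. Gugat and Zuazua [1] proved that for exactly controllable linear systems the norm of the state space has this property. In convex problems, exactness amounts to the existence of a *Lagrange multiplier* in the dual space. This multiplier is the terminal value of the adjoint state in Pontryagin's maximum principle.

The heat equation with localized controls is not exactly controllable, but it is *null controllable* in any time [2, 3]. For this equation, [1, Section 2.6] uses a norm with Fourier weights $\exp(c\sqrt{\lambda_j})$, where the $\lambda_j$ are the eigenvalues and $c$ is large. Are such weights necessary? Is the $L^2$-norm exact, at least for some very regular initial states?

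Earlier work gives partial answers. The numerical ill-posedness of the dual problem is documented in [4, 5]. For boundary control in one dimension, Micu and Zuazua [6, 7] proved that the multiplier lies in no negative Sobolev space for single Fourier modes and for a dense class of initial states. In infinite dimensions, the maximum principle is known to fail for specially constructed targets [8]. Liu, Lü and Zhang [9, Section 6] showed that its usual sufficient condition, finite codimensionality, fails for the heat equation; this does not decide whether multipliers exist. In time-optimal control, weak and local forms of the principle are used instead [10, 11]. Rates for quadratic penalties with controls on a whole interval are given in [12].

We show that the obstruction affects every nonzero initial state and persists for nonlinear problems. Let $\omega$ be the open control set, and assume that the largest distance $r$ from a point of the domain $\Omega$ to $\omega$ is positive.

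* For the $L^2$-norm minimal null control of the heat equation, weights with $c<r$ are exact only for the zero initial state. For any other target they are exact for at most one initial state (Theorem 2). This holds in every dimension, for interior and for Dirichlet boundary controls. In several geometries, known reachability estimates [13, 14] give exactness at the zero target for all $c>r$.
* For analytic reaction–diffusion systems in dimension at most three, with interior controls and a quadratic cost, two normal Pontryagin extremals with the same terminal state coincide outside $\overline\omega$ at all times. For the Navier–Stokes equations, such an extremal can end at rest only if it is irrotational outside $\overline\omega$ at all times (Theorem 4).
* For time-optimal interior null control of the heat equation with $\|u(t)\|_{L^2(\omega)}\le M$ and a nonzero initial state, the $L^2$-penalty is never exact. The classical maximum principle fails for all small $M$, and for all $M$ outside a set of Hausdorff dimension at most $1/2$ (Theorem 5).

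These results have a common cause. A multiplier makes the state holomorphic and bounded, outside the control set, in a complex disc whose boundary passes through the final time. We prove that such states obey backward uniqueness locally, without boundary conditions (Theorem 1). For general solutions, backward uniqueness without boundary conditions holds in exterior domains [15], but in bounded domains it is false, because of null controllability.

The proof passes to an elliptic equation with one more variable. Related transformations go back to Kannai [16] and were used for unique continuation by Lin [17]. The disc is the one in the Nevanlinna–Sokal theorem on Borel summation [18]. To allow time-dependent coefficients, we write the elliptic Carleman weight as a positive superposition of weights that the transformation respects.

### 1.1. A motivating example

Consider the heat equation with controls on all of $\Omega$, and let $e_j$ be the Dirichlet eigenfunctions. The null control of minimal norm is

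$$u(t)=\sum_j a_j e^{-\lambda_j(T-t)}e_j,\qquad a_j=-\frac{2\lambda_je^{-\lambda_jT}}{1-e^{-2\lambda_jT}}\,\langle y_0,e_j\rangle .$$

The multiplier $\sum_j a_je_j$ is smooth, and the penalty $\gamma\|y(T)\|_{L^2}$ is exact for $\gamma^2\ge\sum_ja_j^2$.

Now remove from the control set a closed ball of radius $\varepsilon$ contained in $\Omega$. The optimal control is still the restriction of a series of this form. However, Corollary 1 below gives

$$\limsup_{j\to\infty}\ \lambda_j^{-1/2}\log|a_j|=\varepsilon\qquad\text{for every }y_0\ne0 .$$

Thus an arbitrarily small uncontrolled ball destroys exactness in all Sobolev norms.

### 1.2. Structure of the paper

Section 2 contains the uniqueness theorem. In Section 3, we apply it to the heat equation and give examples where the threshold for the weights is determined. Section 4 treats nonlinear systems, and Section 5 treats time-optimal control. Spaces are complexified whenever time is complex.

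## 2. BACKWARD UNIQUENESS WITHOUT BOUNDARY CONDITIONS

The variable $s$ stands for the remaining time $T-t$. For $\delta>0$, let

$$D_\delta=\{s\in\mathbb C:\ |s|^2<\delta\operatorname{Re}s\}=\{s:\ \operatorname{Re}(1/s)>1/\delta\}$$

be the open disc with diameter $(0,\delta)$.

### 2.1. An elliptic estimate

We use the classical Carleman estimate ([19, Chapter VIII], [20, Section 3]). Let $G\subset\mathbb R^{N}$ be a ball, and let $\psi$ be smooth and real with $\nabla\psi\neq0$ on $\overline G$. There is $\alpha>0$ such that $\Phi=e^{-\alpha\psi}$ satisfies

$$\tau^{3/2}\|e^{\tau\Phi}\zeta\|_{L^2}\le C\|e^{\tau\Phi}\Delta\zeta\|_{L^2}\tag{1}$$

for all $\zeta\in C_c^\infty(G)$ and all large $\tau$. The following weak form is also known [21]. We include its short derivation.

**Lemma 1**
Let $Q\subset G$ be compact. If $h,k_0,k\in L^2$ are supported in $Q$ and $\Delta h=k_0+\operatorname{div}k$, then for large $\tau$

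$$\tau^{1/2}\|e^{\tau\Phi}h\|_{L^2}\le C\big(\|e^{\tau\Phi}k_0\|_{L^2}+\|e^{\tau\Phi}k\|_{L^2}\big).$$

*Proof*
We may assume that $h$ is real. Put $I=\|e^{\tau\Phi}h\|_{L^2}$. By (1) and the Hahn–Banach theorem, there is $z$ with $\Delta z=e^{2\tau\Phi}h$ in $G$ and $\|e^{-\tau\Phi}z\|_{L^2(G)}\le C\tau^{-3/2}I$. Then $z\in H^2_{\rm loc}(G)$.

Test this equation with $\theta^2e^{-2\tau\Phi}z$, where $\theta\in C_c^\infty(G)$ equals one on $Q$. This gives $\|e^{-\tau\Phi}\nabla z\|_{L^2(Q)}\le C\tau^{-1/2}I$. The assertion follows from

$$I^2=\int h\,\Delta z=\int(k_0z-k\cdot\nabla z).\qquad\square$$

### 2.2. Solutions that are holomorphic in a disc

**Theorem 1**
Let $O\subset\mathbb R^n$ be open. Let $Z,E_0,\dots,E_n:D_\delta\to L^2(O;\mathbb C^m)$ be bounded and holomorphic. Assume that there is a constant $K$ such that for every $s\in D_\delta$

$$\partial_sZ+\Delta Z=E_0+\sum_{j=1}^n\partial_{x_j}E_j\ \text{ in }\mathcal D'(O),\qquad |E_j|\le K|Z|\ \text{ a.e. in }O\quad(0\le j\le n).\tag{2}$$

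If $Z(s)\to0$ in $L^2(O)$ as $s\to0$ along the real axis, then $Z=0$.

*Proof*
**Step 1: the transformation.** The function $\mathcal Z(w)=w^{-3/2}Z(1/w)$ belongs to the $L^2(O)$-valued Hardy space of the half-plane $\operatorname{Re}w>1/\delta$. By the Paley–Wiener theorem,

$$\mathcal Z(w)=\int_0^\infty e^{-wq}\,\widetilde Z(q)\,dq,\qquad e^{-q/\delta}\widetilde Z\in L^2((0,\infty)\times O).$$

Define $\widetilde E_j$ in the same way. Plancherel's formula on the line $\operatorname{Re}w=\sigma$ and (2) yield

$$\iint a(x)e^{-2\sigma q}|\widetilde E_j|^2\,dq\,dx\le K^2\iint a(x)e^{-2\sigma q}|\widetilde Z|^2\,dq\,dx\tag{3}$$

for all $\sigma>1/\delta$ and all bounded measurable $a\ge0$.

Multiplied by $w^{-3/2}$, the left-hand side of the equation in (2) becomes $\Delta\mathcal Z-w^2\partial_w\mathcal Z-\frac32w\mathcal Z$. By uniqueness of the Laplace transform,

$$\Delta\widetilde Z+\partial_q^2(q\widetilde Z)-\tfrac32\partial_q\widetilde Z=\widetilde E_0+\sum_{j=1}^n\partial_{x_j}\widetilde E_j$$

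in the sense of distributions. Put

$$f(\rho,x)=\widetilde Z(\rho^2/4,x),\qquad g_j(\rho,x)=\widetilde E_j(\rho^2/4,x).$$

Since $\partial_\rho^2=q\partial_q^2+\frac12\partial_q$ for $q=\rho^2/4$, we obtain

$$(\partial_\rho^2+\Delta)f=g_0+\sum_{j=1}^n\partial_{x_j}g_j\quad\text{in }(0,\infty)\times O.\tag{4}$$

**Step 2: extension by zero.** For large $\sigma$, the functions $z\mapsto Z(1/(\sigma z))$ are holomorphic and uniformly bounded on $\operatorname{Re}z>1/2$. As $\sigma\to\infty$, they tend to zero in norm for real $z$, hence for all $z$ by Vitali's theorem. Dominated convergence gives

$$2\pi\sigma^2\int_0^\infty e^{-2\sigma q}\|\widetilde Z(q)\|^2dq=\int_{\mathbb R}\Big\|Z\Big(\frac1{\sigma(1+i\xi)}\Big)\Big\|^2\frac{d\xi}{|1+i\xi|^3}\longrightarrow0 .$$

Taking $\sigma=\varepsilon^{-2}$ and using (3), we find

$$\int_\varepsilon^{2\varepsilon}\Big(\|f(\rho)\|^2+\sum_{j=0}^n\|g_j(\rho)\|^2\Big)d\rho=o(\varepsilon^3).\tag{5}$$

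By dyadic summation, $f$ and the $g_j$ are square integrable up to $\rho=0$. Extend them by zero to $\rho<0$.

Then (4) holds in $\mathbb R\times O$. Indeed, multiply a test function by $\chi(\rho/\varepsilon)$, where $\chi$ is smooth, vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. The terms that contain derivatives of $\chi$ are bounded by $C\varepsilon^{-2}\int_\varepsilon^{2\varepsilon}\|f\|\,d\rho$, which tends to zero by (5).

**Step 3: weighted inequalities.** The functions $g_j$ need not be bounded pointwise by $f$. The following substitute is enough. For $\mu\ge0$,

$$q^{-1/2}e^{-2\mu\sqrt q}=\frac1{\sqrt\pi}\int_0^\infty\xi^{-1/2}e^{-\mu^2/\xi}\,e^{-\xi q}\,d\xi .$$

Fix $\sigma_0>1/\delta$. Integrate (3), with $\sigma=\sigma_0+\xi/2$, against the positive density $\xi^{-1/2}e^{-\mu^2/\xi}$. Since $d\rho=q^{-1/2}dq$, we get

$$\int_0^\infty\!\!\int_O\Theta\,e^{-\sigma_0\rho^2/2}|g_j|^2\,dx\,d\rho\le K^2\int_0^\infty\!\!\int_O\Theta\,e^{-\sigma_0\rho^2/2}|f|^2\,dx\,d\rho\tag{6}$$

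for $\Theta=a(x)e^{-\mu\rho}$. By monotone convergence, (6) also holds for countable sums of such weights. By Steps 1 and 2, both sides are finite when $\Theta$ is bounded.

Fix $x_0\in O$ and $\ell>0$. Put $\psi=\rho+\kappa|x-x_0|^2$, with $\kappa$ so large that

$$Q=\{\rho\ge0,\ \psi\le2\ell\}$$

is a compact subset of $\mathbb R\times O$. Choose $\Phi=e^{-\alpha\psi}$ as in (1), for a ball $G\supset Q$ in $\mathbb R^{1+n}$. The expansion

$$e^{2\tau\Phi}=\sum_{k=0}^\infty\frac{(2\tau)^k}{k!}\,e^{-k\alpha\kappa|x-x_0|^2}e^{-k\alpha\rho}$$

shows that (6) holds with $\Theta=e^{2\tau\Phi}$ for every $\tau>0$.

**Step 4: unique continuation.** Let $\theta$ be a smooth function of $\psi$ that equals one for $\psi\le\ell$ and zero for $\psi\ge2\ell$. By (4), the Laplacian of $\theta f$ in $\mathbb R^{1+n}$ equals $k_0+\operatorname{div}k$, where

$$k_0=\theta g_0-\sum_{j=1}^ng_j\partial_{x_j}\theta-f\,\Delta_{\rho,x}\theta,\qquad k=\theta\,(0,g_1,\dots,g_n)+2f\,\nabla_{\rho,x}\theta .$$

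Put $Q_0=Q\cap\{\psi<\ell\}$ and $\Phi_0=e^{-\alpha\ell}$. The derivatives of $\theta$ vanish where $\psi<\ell$, and $\Phi\le\Phi_0$ elsewhere. Lemma 1, applied to each component, and then (6) give

$$\tau\int_{Q_0}e^{2\tau\Phi}|f|^2\le C\sum_{j=0}^n\int_Qe^{2\tau\Phi}|g_j|^2+Ce^{2\tau\Phi_0}\le C\int_{Q_0}e^{2\tau\Phi}|f|^2+Ce^{2\tau\Phi_0},$$

with constants independent of $\tau$. Thus $\int_{Q_0}e^{2\tau(\Phi-\Phi_0)}|f|^2$ stays bounded as $\tau\to\infty$, and so $f=0$ in $Q_0$. As $x_0$ and $\ell$ are arbitrary, $f=0$. Hence $Z=0$. □

**Remark 1**
The disc cannot be replaced by a sector $|\arg s|\le\vartheta<\pi/2$, $0<|s|<1$. For large $b$, the function $s^{-1/2}\exp((x-ib)^2/4s)$ solves $Z_s+Z_{xx}=0$ on $O=(-1,1)$, is bounded in this sector, and tends to zero with $s$.

## 3. PENALIZATION BY WEIGHTED NORMS: THE HEAT EQUATION

### 3.1. Null controllability

From now on, $\Omega\subset\mathbb R^n$ is a bounded connected open set with smooth boundary. Let $A=-\Delta$ with domain $\mathcal D(A)=H^2\cap H^1_0(\Omega)$. Its eigenvalues are $0<\lambda_1\le\lambda_2\le\dots$, with orthonormal eigenfunctions $e_j$. We consider two cases:

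* interior control: $\omega\subset\Omega$ is open and nonempty, and $B^*\varphi=\varphi|_\omega$;
* Dirichlet boundary control: $\omega\subset\partial\Omega$ is relatively open and nonempty, and $B^*\varphi=-\partial_\nu\varphi|_\omega$.

With $U=L^2(\omega)$, we have $B\in\mathcal L(U,\mathcal D(A)')$. For $y_0\in L^2(\Omega)$ and $u\in L^2(0,T;U)$, the system

$$y'+Ay=Bu,\qquad y(0)=y_0\tag{7}$$

has a unique mild solution in $C([0,T];\mathcal D(A)')$. We write $y(T)=e^{-TA}y_0+Lu$. By [2, 3], for every $T>0$,

$$\|e^{-TA}\varphi\|^2\le C_T\int_0^T\|B^*e^{-tA}\varphi\|_U^2\,dt,\qquad\varphi\in\mathcal D(A).\tag{8}$$

Equivalently, (7) is null controllable.

Distances are measured along paths in $\overline\Omega$. Define

$$r=\sup_{x\in\Omega}\operatorname{dist}(x,\omega).$$

We have $r>0$ unless $\omega$ is a dense subset of $\Omega$. For $c\ge0$ and $f\in\mathcal D(A)'$, let

$$\|f\|_c=\Big(\sum_je^{2c\sqrt{\lambda_j}}|\langle f,e_j\rangle|^2\Big)^{1/2}\in[0,\infty].$$

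The value $\infty$ is allowed because reachable states need not have a finite norm. For a target $y_1\in L^2(\Omega)$, we compare the problems

$$\mathbf{EC}:\ \min\ \tfrac12\|u\|^2_{L^2(0,T;U)}\quad\text{subject to (7) and }y(T)=y_1,$$

$$\mathbf{EP}_c:\ \min\ \tfrac12\|u\|^2_{L^2(0,T;U)}+\gamma\|y(T)-y_1\|_c\quad\text{subject to (7)}.$$

**Definition 1**
$\mathbf{EP}_c$ is *exact* for $(y_0,y_1)$ if, for some $\gamma>0$, it has a solution with $y(T)=y_1$.

Such a solution solves **EC**, and it solves $\mathbf{EP}_c$ for all larger $\gamma$.

### 3.2. Weights that are too weak

**Theorem 2**
Let $T>0$ and $0\le c<r$.

(i) Let $\eta\in L^2(\Omega)$. If the control

$$u(t)=B^*e^{c\sqrt A-(T-t)A}\eta\tag{9}$$

belongs to $L^2(0,T;U)$ and steers $y_0\in L^2(\Omega)$ to $y(T)=0$, then $u=0$ and $y_0=0$.

(ii) For each $y_1$, there is at most one $y_0$ for which $\mathbf{EP}_c$ is exact. For $y_1=0$, it is exact only for $y_0=0$.

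*Proof*
**Step 1: a Gaussian bound.** Choose $d\in(c,r)$ and a ball $O$ with $\overline O\subset\Omega$ and $\operatorname{dist}(O,\omega)>d$. Let $k(t):U\to L^2(O)$ be $e^{-tA}B$ followed by restriction to $O$. We first recall the proof of the standard estimate

$$\|k(t)\|\le Ce^{-d^2/4t-\lambda_1t},\qquad t>0.\tag{10}$$

Only $t\le1$ needs an argument. For $\zeta\in L^2(O)$, Kannai's formula [16] reads

$$e^{-tA}\zeta=\int_{\mathbb R}(4\pi t)^{-1/2}e^{-\sigma^2/4t}\cos(\sigma\sqrt A)\zeta\,d\sigma .$$

Split the integral with a smooth even cutoff that equals one near $[-d,d]$ and has compact support in $|\sigma|<\operatorname{dist}(O,\omega)$. By finite speed of propagation, the inner part vanishes near $\omega$. The outer part is $m_t(\sqrt A)\zeta$, and two integrations by parts give $(1+\xi^2)|m_t(\xi)|\le Ce^{-d^2/4t}$. Hence $\|B^*e^{-tA}\zeta\|_U\le Ce^{-d^2/4t}\|\zeta\|$, and (10) follows by duality.

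**Step 2: the state vanishes in $O$.** The function $v(s)=B^*e^{c\sqrt A-sA}\eta$ is holomorphic for $\operatorname{Re}s>0$. Since $\lambda e^{c\sqrt\lambda}\le Ce^{d\sqrt\lambda}$,

$$\|v(s)\|_U\le C\sup_{\lambda>0}e^{d\sqrt\lambda-\lambda\operatorname{Re}s}=Ce^{d^2/(4\operatorname{Re}s)}.\tag{11}$$

Moreover, $v\in L^2(0,\infty;U)$, because $v(s)=u(T-s)$ on $(0,T)$ and $v$ decays exponentially. For real $s\ge0$, put

$$W(s)=\int_0^\infty e^{-tA}Bv(s+t)\,dt\in\mathcal D(A)'.$$

With $z=y_0-W(T)$, Duhamel's formula becomes

$$y(T-s)=W(s)+e^{-(T-s)A}z,\qquad0\le s\le T.\tag{12}$$

The restriction of $W(s)$ to $O$ is

$$W_O(s)=\int_0^\infty k(t)v(s+t)\,dt .$$

By (10) and (11), the integrand is bounded by $Ce^{-\lambda_1t}$, uniformly for all complex $s$ with $\operatorname{Re}s\ge0$. Thus $W_O$ is bounded and continuous in the closed right half-plane, with values in $L^2(O)$, and holomorphic in its interior.

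For $0\le\operatorname{Re}s<T$, define

$$Z(s)=W_O(s)+(e^{-(T-s)A}z)|_O .$$

By (12), $Z(0)=0$, and $\partial_sZ+\Delta Z=0$ in $O$ for real $s$. The equation extends to complex $s$ by the identity theorem. Theorem 1 on $D_{T/2}$ gives $Z=0$ there, hence in the whole strip.

**Step 3: proof of (i).** The functions $W_O(s)$ for $\operatorname{Re}s>0$ and $-(e^{-(T-s)A}z)|_O$ for $\operatorname{Re}s<T$ therefore define one entire function. The first expression bounds it for $\operatorname{Re}s\ge0$, and the second for $\operatorname{Re}s\le0$. It tends to zero as $s\to-\infty$, so it vanishes by Liouville's theorem.

Thus $e^{-TA}z=0$ in $O$. This function is real analytic in the connected set $\Omega$, so it vanishes identically, and $z=0$. Now (12) gives $W(0)=0$. Pairing with $e^{c\sqrt A-\varepsilon A}\eta$ yields

$$\int_0^\infty\langle v(t),v(t+\varepsilon)\rangle_U\,dt=0\qquad(\varepsilon>0).$$

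Letting $\varepsilon\to0$, we obtain $v=0$. Hence $u=0$ and $y_0=z+W(T)=0$.

**Step 4: proof of (ii).** Let $u$ solve $\mathbf{EP}_c$ with $y(T)=y_1$. Comparison with $u\pm\varepsilon h$ gives

$$|\langle u,h\rangle|\le\gamma\|e^{c\sqrt A}Lh\|\qquad\text{whenever }\|Lh\|_c<\infty .$$

By the Riesz theorem, there is $\eta\in L^2(\Omega)$ with $\langle u,h\rangle=\langle\eta,e^{c\sqrt A}Lh\rangle$ for these $h$. They include all $h$ that vanish near $T$, so $u$ has the form (9).

If two initial states give exactness for the same target, apply (i) to the difference of the two solutions. For $y_1=0$, the initial state $y_0=0$ gives exactness, so it is the only one. □

**Remark 2**
Exactness is preserved when the penalty norm is increased. Every $H^k$-, $L^p$- or $C^k$-norm is dominated by $\|\cdot\|_c$ for each $c>0$. So if $r>0$, none of these norms is exact for $y_1=0$ and $y_0\ne0$.

The classical maximum principle, with terminal adjoint state in $L^2(\Omega)$, fails for the same data. Its normal form is (9) with $c=0$. Its abnormal form requires $B^*e^{-tA}\eta\equiv0$ with $\eta\ne0$, which contradicts (8).

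### 3.3. Weights that suffice

For the converse, assume that the wave equation is observable in time $2S$, in the form

$$\|\varphi\|^2\le C\int_{-S}^S\|B^*e^{i\sigma\sqrt A}\varphi\|_U^2\,d\sigma,\qquad\varphi\in\mathcal D(A).\tag{13}$$

This holds under the geometric control condition in time $2S$ [22]. The next statement combines the reachability estimate of Ervedoza and Zuazua [14] with the principle of [1]. We prove it in order to show that Theorem 2 is sharp.

**Theorem 3**
If (13) holds and $c>S$, then $\mathbf{EP}_c$ is exact for $(y_0,0)$, for every $y_0\in L^2(\Omega)$ and every $T>0$.

*Proof*
For $a=c-i\sigma$ with $|\sigma|\le S$, we have $\operatorname{Re}a^2\ge c^2-S^2>0$ and

$$e^{-a\sqrt A}\varphi=\frac a{\sqrt{4\pi}}\int_0^\infty t^{-3/2}e^{-a^2/4t}\,e^{-tA}\varphi\,dt .$$

The scalar kernels are uniformly bounded in $L^2(0,\infty)$. Applying (13) to $e^{-c\sqrt A}\varphi$, we get

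$$\|e^{-c\sqrt A}\varphi\|^2\le C\int_0^\infty\|B^*e^{-tA}\varphi\|_U^2\,dt\le C_1^2\int_0^T\|B^*e^{-tA}\varphi\|_U^2\,dt.\tag{14}$$

In the last step, the integral over $(T,\infty)$ is bounded by $C\|e^{-TA/2}\varphi\|^2$, and (8) is applied.

By duality, every $f$ with $\|f\|_c<\infty$ equals $Lh$ for some $h$ with $\|h\|\le C_1\|f\|_c$. Let $u_*$ solve **EC**. Any control $u$ with $\|y(T)\|_c<\infty$ can thus be corrected to a null control, which shows that $\|u\|\ge\|u_*\|-C_1\|y(T)\|_c$. Therefore

$$\tfrac12\|u\|^2\ge\tfrac12\|u_*\|^2-C_1\|u_*\|\,\|y(T)\|_c ,$$

and $u_*$ solves $\mathbf{EP}_c$ for $\gamma\ge C_1\|u_*\|$. □

### 3.4. The growth of the multiplier

The minimal null control $u_*$ is orthogonal to $\ker L$. Hence it is an $L^2$-limit of functions $B^*e^{-(T-t)A}\varphi_k$. By (8), $e^{-sA}\varphi_k$ converges for every $s>0$, so that

$$u_*(T-s)=B^*\sum_ja_je^{-\lambda_js}e_j,\qquad a_j=\lim_k\langle\varphi_k,e_j\rangle .$$

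The formal series $\sum_j a_je_j$ is the minimizer in the Hilbert Uniqueness Method, which is the object studied in [6, 7].

**Corollary 1**
Let $r>0$. For every $T>0$ and every $y_0\ne0$,

$$\limsup_{j\to\infty}\ \lambda_j^{-1/2}\log|a_j|\ge r .$$

If (13) holds, this upper limit is at most $S$.

*Proof*
If the upper limit is less than $r$, choose $c\in(0,r)$ above it. By Weyl's law, $\eta=\sum_j e^{-c\sqrt{\lambda_j}}a_je_j$ belongs to $L^2(\Omega)$. This contradicts Theorem 2(i). Under (13), estimate (14) shows that the sequence $e^{-c\sqrt{\lambda_j}}a_j$ is bounded for every $c>S$. □

**Example 1**
In each of the following cases, (13) holds for every $S>r$:

* $\Omega$ is an interval, and $\omega$ is a subinterval, one endpoint or both endpoints;
* $\Omega$ is a ball of radius $r$, and $\omega=\partial\Omega$;
* $\omega$ is the complement in $\Omega$ of a closed ball of radius $r$ contained in $\Omega$.

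In these cases, for $y_1=0$ and every $y_0\ne0$, the problem $\mathbf{EP}_c$ is exact if $c>r$ and is not exact if $c<r$. The upper limit in Corollary 1 equals $r$.

## 4. PENALIZATION FOR NONLINEAR SYSTEMS

In this section $n\le3$, and $\omega\subset\Omega$ is open. We consider

$$y'+Ay=F(y)+Bu,\qquad y(0)=y_0,\tag{15}$$

in two settings.

**RD** (reaction–diffusion systems with convection). Here $H=L^2(\Omega;\mathbb R^m)$, $A=-\Delta$ with Dirichlet conditions, $Bu=1_\omega u$, and

$$F(y)=f_0(y)+\sum_{j=1}^n\partial_{x_j}f_j(y),$$

with real analytic functions $f_j:\mathbb R^m\to\mathbb R^m$.

**NS** (the Navier–Stokes equations, $n=2,3$). Here $H$ is the usual space of solenoidal $L^2$-fields, with orthogonal projection $P$. The operator $A$ is the Stokes operator with no-slip conditions, $Bu=P(1_\omega u)$, and $F(y)=-P((y\cdot\nabla)y)$.

Put $V=\mathcal D(A^{1/2})$ and $X=\mathcal D(A^{4/5})$. We have $V\subset L^6$ and $X\subset H^{8/5}\subset C(\overline\Omega)\cap W^{1,3}$. Consequently, each real $y\in X$ has a complex neighborhood in $X$ on which the maps

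$$Y\mapsto F(Y)\in H,\qquad Y\mapsto F'(Y)\in\mathcal L(V,H)\tag{16}$$

are holomorphic, bounded and Lipschitz continuous. Let $F'(Y)^\top\in\mathcal L(H,V')$ denote the transpose for the bilinear pairing.

### 4.1. Rigidity of extremals

For $\beta\ge0$ and $y_d\in H$, consider the cost

$$J(u)=\frac12\int_0^T\big(\|u\|_{L^2(\omega)}^2+\beta\|y-y_d\|_H^2\big)\,dt .$$

An *extremal* is a pair $y\in C([0,T];H)\cap C((0,T];X)$, $p\in C((0,T];H)$ that solves

$$y'+Ay=F(y)+BB^*p,\qquad-p'+Ap=F'(y)^\top p-\beta(y-y_d)\tag{17}$$

in the mild sense on $(0,T]$. This is the normal form of the maximum principle, with multiplier $p(T)\in H$. Every uncontrolled solution with this regularity is the state of an extremal, with $\beta=0$ and $p=0$.

**Lemma 2**
Let $(y,p)$ be an extremal, $t_0\in(0,T]$ and $\varepsilon>0$. For small $\delta$, the function $s\mapsto y(t_0-s)$ has a holomorphic extension $Y:D_{\delta/2}\to X$ with $\|Y(s)-y(t_0)\|_X\le\varepsilon$.

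*Proof*
For $0<s<\delta<t_0$, the functions $Y(s)=y(t_0-s)$ and $\varphi(s)=p(t_0-s)$ satisfy

$$\begin{aligned}Y(s)&=e^{-(\delta-s)A}y(t_0-\delta)+\int_s^\delta e^{-(\sigma-s)A}\big[F(Y)+BB^*\varphi\big](\sigma)\,d\sigma,\\ \varphi(s)&=e^{-sA}p(t_0)+\int_0^se^{-(s-\sigma)A}\big[F'(Y)^\top\varphi-\beta(Y-y_d)\big](\sigma)\,d\sigma.\end{aligned}\tag{18}$$

We solve (18), with integration along segments, in the convex domain

$$G_\delta=D_\delta\cap\{|\operatorname{Im}s|<\delta-\operatorname{Re}s\}\supset D_{\delta/2}.$$

For $\operatorname{Re}z>0$, the operator $e^{-zA}$ is a contraction in $H$ and in $X$, and

$$\|e^{-zA}\|_{H\to X}\le(\operatorname{Re}z)^{-4/5},\qquad\|e^{-zA}\|_{V'\to H}\le(\operatorname{Re}z)^{-1/2}.$$

Hence, for $s\in G_\delta$,

$$\begin{aligned}\Big\|\int_s^\delta e^{-(\sigma-s)A}g(\sigma)\,d\sigma\Big\|_X&\le\frac{5|\delta-s|}{(\delta-\operatorname{Re}s)^{4/5}}\sup\|g\|_H\le5\sqrt2\,\delta^{1/5}\sup\|g\|_H,\\ \Big\|\int_0^se^{-(s-\sigma)A}g(\sigma)\,d\sigma\Big\|_H&\le\frac{2|s|}{(\operatorname{Re}s)^{1/2}}\sup\|g\|_{V'}\le2\,\delta^{1/2}\sup\|g\|_{V'}.\end{aligned}\tag{19}$$

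The last inequality is exactly the condition $s\in D_\delta$. Parametrizing the segments by $(0,1)$ shows that both integrals are holomorphic in $s$ when $g$ is bounded and holomorphic.

Decrease $\varepsilon$ so that the properties of the maps (16) hold on the closed $\varepsilon$-ball about $y(t_0)$. Consider the holomorphic pairs on $G_\delta$ with

$$\|Y-y(t_0)\|_X\le\varepsilon,\qquad\|\varphi\|_H\le\|p(t_0)\|_H+1,$$

equipped with the supremum metric. As $\delta\to0$, the first free term in (18) tends to $y(t_0)$ in $X$, uniformly on $G_\delta$. The second is bounded by $\|p(t_0)\|_H$. By (16) and (19), the right-hand side of (18) is a contraction of this complete metric space into itself for small $\delta$.

The same estimates give uniqueness among continuous pairs on $(0,\delta)$ with these bounds. For small $\delta$, the given extremal is such a pair. So the fixed point extends it. □

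**Theorem 4**
Let $O\subset\Omega\setminus\overline\omega$ be open.

(i) In the setting **RD**, let $y$ and $\tilde y$ be the states of two extremals, possibly for different $\beta$ and $y_d$. If $y(T)=\tilde y(T)$ in $O$, then $y(t)=\tilde y(t)$ in $O$ for all $t\in[0,T]$.

(ii) In the setting **NS**, let $y$ be the state of an extremal. If $\operatorname{curl}y(T)=0$ in $O$, then $\operatorname{curl}y(t)=0$ in $O$ for all $t\in[0,T]$.

*Proof*
Let $[t_0,T]$ be the largest interval on which the asserted identity holds. It is closed by continuity. Suppose that $t_0>0$, and apply Lemma 2 at $t_0$.

In case (i), put $Z=(Y-\tilde Y)|_O$ and $E_j=(f_j(\tilde Y)-f_j(Y))|_O$. The controls vanish in $O$, so the equation in (2) holds for real $s$, and then for complex $s$. For $x\in O$, both $Y(s,x)$ and $\tilde Y(s,x)$ lie in a small complex ball about $y(t_0,x)$. On these balls the $f_j$ are uniformly Lipschitz continuous. Hence $|E_j|\le K|Z|$.

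In case (ii), put $Z=(\operatorname{curl}Y)|_O$. The vorticity equation in reversed time reads

$$\partial_sZ+\Delta Z=\operatorname{curl}(Z\times Y)\quad(n=3),\qquad\partial_sZ+\Delta Z=\operatorname{div}(ZY)\quad(n=2).$$

It also extends to complex $s$. Since $Y$ is bounded in $L^\infty\cap H^1$, it has the form (2).

In both cases, $Z(s)\to0$ in $L^2(O)$ as $s\downarrow0$. Theorem 1 gives $Z=0$, which contradicts the choice of $t_0$. □

### 4.2. Consequences for the penalized problem

Now consider **NS**, or **RD** with polynomials $f_0$ of degree at most three and $f_1,\dots,f_n$ of degree at most two. This includes the Allen–Cahn and viscous Burgers equations. For $y_0\in V$ and $y_1\in H$, consider

$$\mathbf{EPN}:\ \min\ J(u)+\gamma\|y(T)-y_1\|_H$$

over the $L^2$-controls for which (15) has a solution in

$$\mathcal W=H^1(0,T;H)\cap L^2(0,T;\mathcal D(A)).$$

We call **EPN** *locally exact* if, for some $\gamma$, it has a local minimizer with $y(T)=y_1$.

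**Corollary 2**
For these **RD** systems and each target $y_1$, all initial states for which **EPN** is locally exact coincide in $\Omega\setminus\overline\omega$. If $f_0(0)=0$ and $y_1=0$, they vanish there. For **NS** with $y_1=0$, local exactness implies $\operatorname{curl}y_0=0$ in $\Omega\setminus\overline\omega$.

*Proof*
By Theorem 4, it suffices to show that a local minimizer $u$ with $y(T)=y_1$ comes from an extremal.

The map $F:\mathcal W\to L^2(0,T;H)$ is a continuous polynomial, and $\|F'(y(\cdot))\|_{\mathcal L(V,H)}\in L^2(0,T)$. Thus the linearized equation is well posed in $\mathcal W$. By the implicit function theorem, the control-to-state map is smooth near $u$.

Let $h_v$ be its derivative in the direction $v$. Minimality gives $|J'(u)v|\le\gamma\|h_v(T)\|_H$. Hence $J'(u)v=\langle p_T,h_v(T)\rangle$ for some $p_T\in H$. Let $p\in C([0,T];H)\cap L^2(0,T;V)$ solve the second equation in (17) with $p(T)=p_T$. Integration by parts gives

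$$\langle p_T,h_v(T)\rangle=\int_0^T\big(\langle B^*p,v\rangle+\beta\langle y-y_d,h_v\rangle\big)dt,$$

so $u=B^*p$.

It remains to check the regularity of $y$. Since $y\in C([0,T];V)$, Agmon's inequality gives $\|F(y)\|_H\le C(1+\|Ay\|_H^{1/2})$. Hence $F(y)\in L^4(0,T;H)$. Maximal $L^4$-regularity in Hilbert spaces [23], applied to $ty(t)$, gives $Ay\in L^4(\varepsilon,T;H)$ for every $\varepsilon>0$. Therefore $F(y)\in L^8(\varepsilon,T;H)$. As $t^{-4/5}\in L^{8/7}(0,T)$, Duhamel's formula yields $y\in C((0,T];X)$. □

**Remark 3**
The obstruction is not a lack of feasible controls. For instance, all sufficiently small smooth initial velocities can be steered to rest by controls in $\omega$ [24].

## 5. PENALIZATION FOR TIME-OPTIMAL CONTROL PROBLEMS

We return to the heat equation (7) with interior control and $r>0$. Fix $y_0\in L^2(\Omega)\setminus\{0\}$. For $M>0$, consider

$$\mathbf{ECT}:\ \min\ T\quad\text{subject to (7)},\ \ \|u(t)\|_U\le M\text{ a.e.},\ \ y(T)=0,$$

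$$\mathbf{EPT}:\ \min\ T+\gamma\|y(T)\|_{L^2(\Omega)}\quad\text{subject to (7)},\ \ \|u(t)\|_U\le M\text{ a.e.}$$

Problem **ECT** has a solution, with minimal time $T(M)\in(0,\infty)$ [25]. We also use the dual form of the $L^\infty$-null controllability proved in [25]:

$$\|e^{-A}\eta\|\le C\int_0^1\|B^*e^{-sA}\eta\|_U\,ds.\tag{20}$$

The set $\mathcal R_M(T)$ of states that can be reached at time $T$ is closed and convex. Its support function is

$$h_M(T,\eta)=\langle e^{-TA}y_0,\eta\rangle+M\int_0^T\|B^*e^{-sA}\eta\|_U\,ds .$$

In particular, $h_M(T(M),\cdot)\ge0$.

The classical maximum principle for an optimal control $u$ asserts that there is a *multiplier* $\eta\in L^2(\Omega)\setminus\{0\}$ with

$$\langle u(T-s),B^*e^{-sA}\eta\rangle_U=M\|B^*e^{-sA}\eta\|_U\quad\text{for a.e. }s\in(0,T),\qquad T=T(M).\tag{21}$$

Since $y(T)=0$, condition (21) is equivalent to $h_M(T(M),\eta)=0$.

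**Lemma 3**
Every multiplier satisfies $\eta|_\omega=0$ and $\partial_Th_M(T(M),\eta)=0$.

*Proof*
Write $T=T(M)$, $\varphi(s)=e^{-sA}\eta$ and $b(s)=\|B^*\varphi(s)\|_U$. By analyticity in space, $b(s)>0$ for $s>0$. Thus (21) says that $u(T-s)=v(s)$, where

$$v(s)=M\,N(s)^{-1/2}B^*\varphi(s),\qquad N(s)=\int_\omega\varphi(s,x)^2\,dx .$$

The function $v$ is real analytic on all of $(0,\infty)$, and $\|v(s)\|_U=M$ there.

**Step 1: vanishing near the final time.** Suppose that $\eta|_\omega\ne0$. The function $N$ is holomorphic for $\operatorname{Re}s>0$ and continuous for $\operatorname{Re}s\ge0$, and $N(0)>0$. So $v$ is bounded and holomorphic in $G_\delta$ for small $\delta$. The formula

$$Y(s)=e^{-(\delta-s)A}y(T-\delta)+\int_s^\delta e^{-(\sigma-s)A}Bv(\sigma)\,d\sigma$$

extends $y(T-s)$ to a bounded holomorphic function from $G_\delta$ to $L^2(\Omega)$. Fix a ball $O\subset\Omega\setminus\overline\omega$. By Theorem 1, $Y(s)=0$ in $O$ for $0<s<\delta/2$.

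**Step 2: continuation to all $s>0$.** If $z'=Az-g$ on $[s,s+\varepsilon]$ and $z$ vanishes in $O$ on this interval, then

$$\|z(s)\|\le C_\varepsilon\sup_{[s,s+\varepsilon]}\|g\|.\tag{22}$$

Indeed, $z(\sigma)$ differs from the free solution $e^{-(s+\varepsilon-\sigma)A}z(s+\varepsilon)$ by at most $\varepsilon\sup\|g\|$. Now apply (8), with $O$ in place of $\omega$, to the free solution.

Let $(0,S)$ be the largest interval to which $Y$ extends as a real analytic $L^2(\Omega)$-valued function. The identities $Y|_O=0$ and $Y=A^{-1}(Y'+Bv)$ persist on it. So (22) applies to each derivative $Y^{(k)}$, with $g=Bv^{(k)}$.

Suppose that $S<\infty$. Choose $\varepsilon<S/5$ such that $v$ is holomorphic near the disc $|s-S|\le5\varepsilon$. Cauchy's estimates and (22) give

$$\|Y^{(k)}(S-2\varepsilon)\|\le C\,k!\,(3\varepsilon)^{-k},\qquad k\ge0 .$$

The Taylor series at $S-2\varepsilon$ then extends $Y$ beyond $S$, which is impossible. Therefore $S=\infty$, and (22) with $\varepsilon=1$ shows that $Y$ is bounded on $(0,\infty)$.

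It follows that $\langle Y(s),\varphi(s)\rangle$ tends to zero both as $s\to0$ and as $s\to\infty$. But its derivative is $-Mb(s)<0$. This contradiction proves that $\eta|_\omega=0$.

**Step 3: the derivative of $h_M$.** Differentiating the identity $\langle y(T),\varphi(\varepsilon)\rangle=0$ with respect to $\varepsilon>0$ gives

$$\langle y_0,\varphi'(T+\varepsilon)\rangle+\int_0^T\langle v(s),B^*\varphi'(s+\varepsilon)\rangle_U\,ds=0 .$$

The integral differs from

$$\int_\varepsilon^T\langle v(s),B^*\varphi'(s)\rangle_U\,ds=M\big(b(T)-b(\varepsilon)\big)$$

by at most $M\varepsilon\|\varphi'(\varepsilon)\|+M\varepsilon\int_\varepsilon^T\|\varphi''(s)\|\,ds$. This error tends to zero, since $s^k\|\varphi^{(k)}(s)\|\to0$ as $s\to0$ for $k=1,2$. Hence

$$\partial_Th_M(T,\eta)=\langle y_0,\varphi'(T)\rangle+Mb(T)=Mb(0)=0.\qquad\square$$

**Theorem 5**
Let $\omega\subset\Omega$ be open, nonempty and not dense, and let $y_0\in L^2(\Omega)\setminus\{0\}$.

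(i) For all $M>0$ and $\gamma>0$, no solution of **EPT** satisfies $y(T)=0$.

(ii) The set $\mathcal E$ of bounds $M$ for which **ECT** has a multiplier has Hausdorff dimension at most $1/2$. Moreover, $\mathcal E\cap(0,M_0)=\emptyset$ for some $M_0>0$.

*Proof*
(i) A solution with $y(T)=0$ would have $T=T(M)$. For $T_k\uparrow T$, its optimality gives

$$\operatorname{dist}(0,\mathcal R_M(T_k))\ge(T-T_k)/\gamma .$$

By separation, there are unit vectors $\eta_k$ with $h_M(T_k,\eta_k)\le-(T-T_k)/\gamma$. Since $h_M(T,\eta_k)\ge0$, there are $T_k'\in(T_k,T)$ with $\partial_Th_M(T_k',\eta_k)\ge1/\gamma$.

A subsequence of $(\eta_k)$ converges weakly to some $\eta$. The operators $e^{-sA}$ are compact for $s>0$, so we can pass to the limit in both inequalities. We obtain $h_M(T,\eta)=0$ and $\partial_Th_M(T,\eta)\ge1/\gamma$. Thus $\eta\ne0$ is a multiplier that violates Lemma 3.

(ii) For each $M\in\mathcal E$, choose a multiplier $\eta_M$ of norm one, and put

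$$I_M=\int_0^{T(M)}\|B^*e^{-sA}\eta_M\|_U\,ds>0 .$$

Then $\mathcal E$ is the union of the sets

$$\mathcal E_k=\{M\in\mathcal E:\ M\le k,\ \ 1/k\le T(M)\le k,\ \ I_M\ge1/k\},\qquad k\in\mathbb N .$$

For $M\in\mathcal E_k$, the function $h_M(\cdot,\eta_M)$ has a Lipschitz continuous derivative on $[1/k,k]$, with a constant $C_k$ independent of $M$. By Lemma 3, this function and its derivative vanish at $T(M)$. For $M'<M$ in $\mathcal E_k$, we have $T(M')\ge T(M)$, and so

$$0\le h_{M'}(T(M'),\eta_M)\le C_k\big(T(M')-T(M)\big)^2-\frac{M-M'}k .$$

Divide $[1/k,k]$ into $\ell$ equal intervals. Their preimages under $M\mapsto T(M)$ cover $\mathcal E_k$ by $\ell$ sets of diameter $O(\ell^{-2})$. Hence $\mathcal E_k$ has finite $\frac12$-dimensional Hausdorff measure.

Finally, let $\lambda$ be the smallest eigenvalue that occurs in the expansion of $y_0$. Let $\zeta$ be a corresponding normalized eigenfunction with $\langle y_0,\zeta\rangle>0$. From $h_M(T(M),-\zeta)\ge0$ we get

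$$M\ge\lambda\langle y_0,\zeta\rangle\,e^{-\lambda T(M)}.\tag{23}$$

In particular, $T(M)\to\infty$ as $M\to0$.

Let $M\in\mathcal E$ with $T=T(M)>1$. We have $\langle e^{-TA}y_0,\eta_M\rangle=-MI_M$. Lemma 3 and (20) give

$$\begin{aligned}0=\partial_Th_M(T,\eta_M)&\ge\lambda MI_M-\big\langle(A-\lambda)e^{-(T-1)A}y_0,\ e^{-A}\eta_M\big\rangle\\&\ge I_M\Big(\lambda M-C\big\|(A-\lambda)e^{-(T-1)A}y_0\big\|\Big).\end{aligned}$$

The last norm is $o(e^{-\lambda T})$ as $T\to\infty$. By (23), this inequality is impossible for small $M$. □

## 6. CONCLUSION

Exact controllability guarantees exact penalization [1]. Null controllability does not: for the $L^2$-norm minimal null control of the heat equation with an uncontrolled open region, no Sobolev norm is exact for any nonzero initial state. In the exponential scale used in [1], the exponent must be at least the largest distance $r$ to the control set. The underlying backward uniqueness also applies to the nonlinear systems of Section 4 and to time-optimal controls. Optimality conditions that cover all data in these problems must therefore allow adjoint states without a terminal value in $L^2$.

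Several questions are left open. We have not determined the threshold for the weights in general geometries, nor treated the endpoint $c=r$. For nonlinear systems, Theorem 4 gives no information on the initial state inside the control set. We do not know whether the exceptional set in Theorem 5 is always empty.
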